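\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Deconflicting Curvature-Constrained Robots by Steering Alone at Order-Optimal Density and Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curvature-constrained vector fields guide a single nonholonomic robot along a feasible trajectory. When many robots are guided at once, their trajectories conflict, and robots of constant speed cannot resolve conflicts by waiting. In this paper, we determine up to constant factors how much traffic can be deconflicted by steering alone. We consider any number of identical constant-speed robots in $\R^n$, $n\ge2$, with minimum turning radius $\rho$ and safety distance $d\ll\rho$. Their nominal trajectories have a common length of at least $6\rho$ and keep a fixed margin below the curvature bound. We prove that these trajectories can be made collision-free, with unchanged end configurations and small deviation and delay, under two conditions. The initial positions, and likewise the final positions, must be spaced by a large multiple of $\sqrt{\rho d}$, and a ball of radius $\rho$ may hold only a small multiple of $(\rho/d)^n$ robots at a time. Up to constants, the first condition is necessary for worst-case headings and the second for every instance. In free space, the spacing condition alone brings all robots to their target configurations in time $(1+\eta)L+O(\rho)$ at unit speed, where $L$ is the largest displacement and $\eta>0$ is fixed. The plans are computed centrally, and the constants are not optimized.
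\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ixed-wing} aircraft and many marine vehicles must keep moving and cannot turn sharply. Their minimum turning radius $\rho$ is often much larger than the distance $d$ that they must keep from each other. A basic question in planning for a fleet of such robots is therefore whether the room that each robot needs is set by $\rho$ or by $d$.

For one robot, Qiao \textit{et al.} \cite{qiao} co-design a curvature-constrained vector field (CVF) and saturated control laws. Since the robot may be unable to stop, they guide it to a positive limit set containing the target configuration. They leave multi-robot planning under the same constraints as future work. Later vector-field methods achieve finite-time convergence \cite{xiaoFT}, include collision avoidance \cite{xiaoSafe}, and coordinate arrival times \cite{ontime}. In the last of these works, separation guarantees are again left open.

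Existing guarantees for robots that cannot stop are restrictive. The roundabout policy of Pallottino \textit{et al.} \cite{pallottino} is safe for any number of vehicles, but reserves for each a disc of radius larger than $\rho$. The barrier functions of Squires \textit{et al.} \cite{squires} apply when a shared evading maneuver is collision-free from the initial state. Chen \textit{et al.} \cite{chen} combine pairwise reachability computations to guarantee safety for three vehicles, and Feurgard \textit{et al.} \cite{feurgard} search for conflict-free combinations within families of Dubins paths. More is known when robots can wait. Prioritized planning \cite{erdmann} is then complete under suitable conditions on the endpoints \cite{cap}, and well-separated holonomic discs can be rearranged in time proportional to their largest displacement \cite{demaine}.

Two difficulties arise when steering is the only input. The first occurs at departure and arrival, where headings are prescribed. In time $t$, a robot can shift its position by only about $t^2/\rho$ sideways and $t^3/\rho^2$ lengthwise, while neighbors threaten it at every distance up to $\rho$. The second occurs en route. About $(\rho/d)^{n-1}$ robots are enough to form an impassable wall of width $\rho$. Traffic much denser than this has to be organized, and reorganized whenever routes merge or part.

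In this paper, we separate guidance from deconfliction. Any single-robot planner with a curvature margin, such as a CVF, supplies nominal trajectories, and we correct them slightly. Our contributions are the following, where all constants are independent of the number of robots and $d$ is a small fraction of $\rho$.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) shows that the correction exists when the endpoints are spaced by $C\sqrt{\rho d}$ and at most $c(\rho/d)^n$ robots share a ball of radius $\rho$. Both orders are optimal (Theorem~\ref{thm:nec}). En route, the curvature constraint thus costs only a constant factor compared with packing the robots at rest. In the plane, such a ball holds on the order of $(\rho/d)^2$ robots, against $O(1)$ with reserved discs.
\item Under the same spacing and with at most $c(\rho/d)^{n-1}$ robots per ball, prioritized planning over a finite set of maneuvers succeeds in every priority order (Theorem~\ref{thm:sparse}).
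\item Under the spacing condition, a fleet with arbitrary headings can reach its target configurations simultaneously and revisit them periodically. In free space this takes nearly optimal time (Theorem~\ref{thm:free}). Among obstacles, it suffices that each robot alone has a route with a margin and room to circle at both ends (Theorem~\ref{thm:obs}).
\end{itemize}
These are existence and scaling results. They yield centrally computed reference trajectories, with constants too conservative for direct use on hardware.

Section~\ref{sec:model} states the problem and its necessary conditions. Sections~\ref{sec:sparse} and~\ref{sec:dense} treat sparse and dense traffic. Section~\ref{sec:plan} turns to planning between given configurations, and Section~\ref{sec:concl} gives conclusions. The proofs are in the appendices.

\section{Kinematic Model and Problem Statement}\label{sec:model}

\subsection{Modeling of the Fleet}
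Fix $n\ge2$. Robot $i\in\{1,\dots,N\}$ has configuration $(p_i,e_i)$, with position $p_i\in\R^n$ and unit heading vector $e_i$. We normalize the common speed to one. A trajectory is \emph{admissible} if $e_i$ is Lipschitz and
\begin{equation}\label{eq:kin}
\dot p_i=e_i,\qquad \|\dot e_i\|\le\bar\kappa=1/\rho\quad\text{a.e.}
\end{equation}
For $n=2$, this is the model of \cite{qiao} at constant speed.

A \emph{formation} is a list of $N$ configurations. It is \emph{$D$-spaced} if its positions are pairwise at least $D$ apart. By comparing volumes, a ball of radius $r$ contains at most
\begin{equation}\label{eq:pack}
(1+2r/D)^n
\end{equation}
such positions. A \emph{plan} is a list of $N$ admissible trajectories on a common interval $[0,T]$. It is \emph{safe} if its formation is $d$-spaced at all times. We allow $T=\infty$, in which case every requirement on the final formation is dropped.

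\subsection{Problem Formulation}
\begin{definition}
A plan $(\gamma_i)$ has \emph{margin} $\eta\in(0,1)$ if $\|\ddot\gamma_i\|\le(1-\eta)\bar\kappa$ for all $i$. Its \emph{congestion} is
\[
Q=\max_{s,\,x}\ \#\{i:\|\gamma_i(s)-x\|\le\rho\}.
\]
\end{definition}

\begin{definition}
A plan $(p_i)$ of duration $T'$ is an \emph{$\eta$-shadow} of a plan $(\gamma_i)$ of duration $T$ if the two have the same initial and final formations, $T'\le(1+\eta)T$, and
\[
\|p_i(t)-\gamma_i(\varphi(t))\|\le\eta\rho\quad\text{for all }i,t,
\]
for one continuous nondecreasing surjection $\varphi:[0,T']\to[0,T]$ shared by all robots.
\end{definition}

Given a nominal plan with a margin, which may contain any number of collisions, we seek a safe shadow. The next theorem shows what cannot be achieved.

\begin{theorem}[Necessary Conditions]\label{thm:nec}
Let $d,D\le\rho$.
\begin{enumerate}
\item Every plan with a safe $\eta$-shadow has $Q\le(5\rho/d)^n$.
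\item Two robots that start at distance $D$, heading at each other, are within $D^2/(4\rho)$ at time $D/2$ under all controls.
\item Suppose that to each $D$-spaced formation of two robots is assigned a plan on $[0,\rho]$ that starts from it, with positions jointly continuous in time and formation. Then in one of these plans the two positions coincide at some time.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:nec}.
\end{IEEEproof}

\begin{remark}
By the second statement, safety for all headings requires $D\ge2\sqrt{\rho d}$. By the third, locally Lipschitz feedback laws, even centralized ones, require $D>\rho$. The same holds for a fixed evading maneuver. To work at spacings between these two scales, a planner has to make discrete choices.
\end{remark}

\subsection{Proposed Framework}
The construction has two layers. The first inserts robots one at a time into sparse traffic. The second packs dense traffic into rigid convoys and uses the first layer to deconflict the convoys as if they were large robots.

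Theorems are stated for general $\rho$. In lemmas, constructions and proofs we rescale so that $\rho=1$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and $\eta$ and may change from line to line.

\section{Prioritized Steering in Sparse Traffic}\label{sec:sparse}

A detour changes a robot's timing. To keep the fleet on one clock, we give all small detours exactly the same length.

\begin{lemma}\label{lem:length}
For each $\eta\in(0,1)$ there are $0<\varepsilon\le\sigma\le\eta/40$ with the following property. Let $0<h\le1$, let $\gamma:[0,h]\to\R^n$ have unit speed and $\|\gamma''\|\le1-\eta$, and let $f:[0,h]\to\R^n$ be $C^2$ with
\begin{equation}\label{eq:f}
\begin{gathered}
\|f\|\le\varepsilon h^2,\quad\|f'\|\le\varepsilon h,\quad\|f''\|\le\varepsilon,\\
|\langle f',\gamma'\rangle|\le\varepsilon h^2 .
\end{gathered}
\end{equation}
Then there is a unit-speed curve $p$ of length $h+\sigma h^3$ and curvature at most $1-\eta/2$, with the same end positions and end headings as $\gamma+f$, such that $\|p(t)-\gamma(t/(1+\sigma h^2))\|\le\eta/4$.
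\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:length}.
\end{IEEEproof}

Consider a nominal plan with margin $\eta$ and duration $3\le T<\infty$, and let $0<D\le1$. Let $s_0$ be the power of two in $(D/16,D/8]$. The \emph{knots} $s_0<s_1<\dots<s_{k_*}$ consist of $s_0,2s_0,4s_0,\dots,1$, their images under $s\mapsto T-s$, and equally spaced points that divide $[1,T-1]$ into gaps of length in $[1/2,1]$. Put $H_k=\min\{1,s_k,T-s_k\}$.

We call $[s_{k-1},s_k]$ a \emph{stage}. The \emph{pieces} are the halves of the stages, together with $[0,s_0]$ and $[s_{k_*},T]$. Every robot will traverse a piece of length $h$ in time $h+\sigma h^3$. This defines a common piecewise affine time change $\varphi$.

For a robot with nominal trajectory $\gamma$, choose at each knot an orthonormal frame with first axis $\gamma'(s_k)$. In that frame, define the set of \emph{offsets}
\begin{equation}\label{eq:grid}
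Z_k=d\,\Z^n\cap\Big([-\xi H_k^3,\xi H_k^3]\times[-\xi H_k^2,\xi H_k^2]^{n-1}\Big),
\end{equation}
where $\xi>0$ is a small constant. Set $s_{-1}=0$ and $s_{k_*+1}=T$. A piece contained in $[s_{k-1},s_{k+1}]$ has length $h\in[H_k/4,H_k]$ and lies within $H_k$ of $s_k$. On it, every $z\in Z_k$ satisfies
\[
\|z\|\le16\sqrt n\,\xi h^2,\qquad|\langle z,\gamma'\rangle|\le128\sqrt n\,\xi h^3 .
\]
Let $\chi(u)=3u^2-2u^3$, with $u$ running affinely from $0$ to $1$ over the piece. With $\xi=\varepsilon/(200\sqrt n)$, both $f=\chi z$ and $f=(1-\chi)z$ satisfy \eqref{eq:f}. For each we fix a curve given by Lemma~\ref{lem:length}, and say that it \emph{adds} or \emph{removes} $z$, respectively.

Each choice of $z_k\in Z_k$, $0\le k\le k_*$, now defines a \emph{candidate} trajectory. On the first piece it adds $z_0$, and on the last piece it removes $z_{k_*}$. On stage $k$ it follows
\begin{enumerate}
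\item on the first half, the curve that adds $z_k$, translated by $z_{k-1}$;
\item on the second half, the curve that removes $z_{k-1}$, translated by $z_k$.
\end{enumerate}
Positions and headings match at all junctions. Any choice of one candidate per robot is therefore an $\eta$-shadow. On each half-stage, one of the two offsets acts as a pure translation, and we call it the \emph{held} offset.

\begin{theorem}[Completeness of Prioritized Planning]\label{thm:sparse}
For all $n\ge2$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds. Let a nominal plan have margin $\eta$, duration $3\rho\le T<\infty$, and $D$-spaced initial and final formations, where $0<D\le\rho$. Suppose that
\begin{equation}\label{eq:sparse}
d\le cD^2/\rho,\qquad Q\le c\,(\rho/d)^{n-1}.
\end{equation}
Then each robot has a candidate that stays at distance at least $d$ from the other robots, whichever candidates they use. Hence choosing candidates one robot at a time, in any order, yields a safe $\eta$-shadow.
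\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sparse}.
\end{IEEEproof}

\begin{remark}
Each robot searches for a path in a graph with $O(T/\rho+\log(\rho/D))$ layers of $O((\rho/d)^n)$ vertices each. In the plane, every stage may lose a fixed fraction of its edges to conflicts, so a union bound over the stages fails. The proof shows that these losses do not accumulate. This resembles the percolation argument of Karaman and Frazzoli \cite{karaman} for flight through a random static forest. Here the obstacles move and are chosen adversarially.
\end{remark}

\section{Convoys for Dense Traffic}\label{sec:dense}

Robots that follow translates of one curve keep their relative positions, so they can travel in a lattice of mesh comparable to $d$. The difficulty is to regroup them when their routes part. The first lemma pulls interleaved subsets of a lattice apart by steering alone.

\begin{lemma}[Splitter]\label{lem:split}
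Let $e$ be a unit vector, $m\ge2$ an integer and $0<\tau\le1$. There are $\Delta\in(0,\tau]$ and $\mu\in(0,1]$ such that, for every $a\in(0,1]$, there exist admissible curves $q_1,\dots,q_m$ on $[0,\tau]$ that start at the configuration $(0,e)$, have $\Delta$-spaced end positions, and satisfy
\begin{equation}\label{eq:split}
\|q_u(t)-q_v(t)-ax\|\ge\mu a
\end{equation}
for all $u,v,t$ and all $x\in\Z^n\setminus\{0\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:split}.
\end{IEEEproof}

We call the curves $q_u$ \emph{branches}. A robot with \emph{seat} $x\in\Z^n$ on branch $u$ follows $q_u+ax$. By \eqref{eq:split}, robots with distinct seats stay $\mu a$ apart, however they are assigned to branches. The curves $-q_u(\tau-t)$ also satisfy \eqref{eq:split} and end at $(0,e)$. They form a \emph{merger}.

Robots that merge need distinct seats. Permanent seats do not suffice, because over a long plan a robot may meet arbitrarily many others. Seats cannot be reassigned freely either, because a rigid convoy shifts all its seats by the same vector. The second lemma shows that a bounded number of shifts per step is enough.

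\begin{lemma}[Seat Assignment]\label{lem:seat}
Let $M\ge J\ge0$ be integers and $1\le K\le\infty$. For each integer $1\le k\le K$, let the robots be partitioned into groups of size at most $2^{nM}$, and of size at most $2^{nJ}$ if $k\in\{1,K\}$. Then there are seats $x_i(k)\in\{0,\dots,5\cdot2^M-1\}^n$ such that:
\begin{enumerate}
\item robots in the same group at step $k$ have distinct seats;
\item for each $k<K$, the shift $x_i(k+1)-x_i(k)$ takes at most $27^n$ values;
\item each group at a step $k\in\{1,K\}$ is a union of at most $7\cdot2^n$ disjoint classes, each with $2^{M-J}$-spaced seats.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:seat}.
\end{IEEEproof}

With these two lemmas, the exponent $n-1$ in \eqref{eq:sparse} can be raised to its largest possible value.

\begin{theorem}[Deconfliction at Order-Optimal Density]\label{thm:main}
For all $n\ge2$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds for every $N$. Let a nominal plan have margin $\eta$, duration $6\rho\le T\le\infty$, and $D$-spaced initial and final formations, where $0<D\le\rho$. If
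\begin{equation}\label{eq:main}
d\le cD^2/\rho,\qquad Q\le c\,(\rho/d)^{n},
\end{equation}
then the plan has a safe $\eta$-shadow.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
Run the closed loop of \cite{qiao} at unit speed with design radius $\rho/(1-\eta)$. Its saturation guarantees margin $\eta$, and $Q\le N$ always holds. Thus $c(\rho/d)^2$ robots that start with the spacing in \eqref{eq:main} can be guided by the same CVF and corrected safely for all time. Whenever the nominal trajectories converge to the limit cycle, the corrected ones approach its $\eta\rho$-neighborhood. A cycle of radius $O(\rho)$ holds only $O(\rho/d)$ robots in single file.
\end{remark}

\begin{remark}
Platoons are an established way to organize air traffic \cite{platoon}. Theorem~\ref{thm:main} additionally requires that their members be redistributed in time $O(\rho)$, indefinitely and without a growing loss of density. The scale-by-scale balancing behind Lemma~\ref{lem:seat} is in the spirit of the packet schedules of Leighton, Maggs and Rao \cite{lmr}, and it rests on the theorem of Beck and Fiala \cite{beck}.
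\end{remark}

\section{Planning to the Target Positive Limit Set}\label{sec:plan}

Suppose now that only an initial formation $G_0$ and a target formation $G_d$ are given. A safe plan from $G_d$ to itself, repeated forever, is a periodic orbit through $G_d$. It is a target positive limit set, in the sense of \cite{qiao}, for the whole fleet. Since we may now choose the nominal plan, no assumption on congestion is needed.

\begin{theorem}[Nearly Optimal Time]\label{thm:free}
For all $n\ge2$ and $\eta\in(0,1)$ there are $c,C>0$ such that the following holds. Let $G_0$ and $G_d$ be $D$-spaced, with $0<D\le\rho$ and $d\le cD^2/\rho$. Let $L$ be the largest distance from a robot to its target. Then there is a safe plan from $G_0$ to $G_d$ of duration at most
\[
(1+\eta)L+C\rho .
\]
It can be continued by a safe periodic orbit through $G_d$ of period at most $C\rho$.
\end{theorem}
\begin{IEEEproof}
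See Appendix~\ref{app:free}.
\end{IEEEproof}

No plan is shorter than $L$, even if collisions are ignored. To treat obstacles, let $\mathcal F\subset\R^n$ be the set of allowed positions. A \emph{holding disc} of a configuration $(p,e)$ is a flat two-dimensional disc of radius $2\rho/(1-\eta)$ whose boundary circle is tangent to $e$ at $p$.

\begin{theorem}[Reduction to Single-Robot Planning]\label{thm:obs}
For all $n\ge2$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds. Let $G_0$ and $G_d$ be $D$-spaced, with $0<D\le\rho$ and $d\le cD^2/\rho$. Suppose that each robot has a route of curvature at most $(1-\eta)\bar\kappa$ from its initial to its target configuration, and a holding disc at each end, whose closed $\eta\rho$-neighborhoods lie in $\mathcal F$. Then $\mathcal F$ contains a safe plan from $G_0$ to $G_d$ and a safe periodic orbit through $G_d$.
\end{theorem}
\begin{IEEEproof}
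See Appendix~\ref{app:obs}.
\end{IEEEproof}

\begin{remark}
The routes and holding discs of different robots may overlap arbitrarily. In contrast, the reserved discs of \cite{pallottino} must be disjoint, and the routes in \cite{cap} must avoid designated endpoints of other robots.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that constant-speed robots whose nominal routes have a curvature margin can be deconflicted by steering alone, at a density within a constant factor of the packing limit. The turning radius enters through the spacing $\sqrt{\rho d}$ needed where headings are prescribed, and this order is sharp. It remains open to obtain practical constants, to realize these bounds by a distributed hybrid controller, and to decide which formations with smaller spacing and favorable headings can be deconflicted.

\appendices

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}
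1) Suppose that $Q$ nominal positions lie in a unit ball at time $s$. At a time $t$ with $\varphi(t)=s$, the corresponding robots lie in the concentric ball of radius $2$. By \eqref{eq:pack}, $Q\le(1+4/d)^n\le(5/d)^n$.

2) By \eqref{eq:kin},
\begin{equation}\label{eq:taylor}
\|p_i(t)-p_i(0)-te_i(0)\|\le t^2/2 .
\end{equation}
The two straight-line positions coincide at $t=D/2$, so the robots are then within $D^2/4$.

3) Start robot 1 at the origin, heading along the first axis, and robot 2 at $(D,y)$ with the opposite heading. For $(t,y)$ in the box $[0,D]\times[-D,D]^{n-1}$, write
\[
p_2-p_1=(D-2t,\,y)+E(t,y).
\]
The map $E=(E_1,E_\perp)$ is continuous, and $\|E\|\le D^2\le D$ by \eqref{eq:taylor}. Hence $(t,y)\mapsto((D+E_1)/2,-E_\perp)$ maps the box into itself. Brouwer's theorem gives a fixed point, at which $p_1=p_2$.

\section{Proof of Lemma~\ref{lem:length}}\label{app:length}
Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)$, with $|\psi|,|\psi'|,|\psi''|\le1$. Put $I=\int\psi'^2$ and
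\[
b_0=\eta/40,\qquad\sigma=b_0^2I/24,\qquad\varepsilon=\sigma/8 .
\]
Take a unit vector $\nu\perp\gamma'(0)$. The heading turns by at most one radian, so the component of $\nu$ orthogonal to $\gamma'(s)$ has norm at least $\cos1>1/2$. For $|b|\le b_0$, let
\[
\zeta_b(s)=\gamma(s)+f(s)+bh^2\psi(s/h)\,\nu .
\]

First suppose that $f=0$. Let $v=bh\psi'(s/h)\nu$ have components $v_\parallel$ and $v_\perp$ relative to $\gamma'$. Since $\|v\|\le1/2$,
\[
\|\gamma'\pm v\|\ge1\pm v_\parallel+\|v_\perp\|^2/3 .
\]
Averaging over the two signs and integrating, we find that one of $\zeta_{\pm b_0}$ has length at least $h+b_0^2Ih^3/12=h+2\sigma h^3$. The curve $\zeta_0$ has length $h$.

By \eqref{eq:f}, restoring $f$ changes the squared speed by at most
\[
2|\langle\gamma',f'\rangle|+2\|v\|\|f'\|+\|f'\|^2\le4\varepsilon h^2 .
\]
It therefore changes each length by at most $8\varepsilon h^3=\sigma h^3$. By the intermediate value theorem, some $\zeta_b$ has length exactly $h+\sigma h^3$. Let $p$ be its arc-length parametrization. Its curvature is at most
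\[
\frac{\|\zeta_b''\|}{\|\zeta_b'\|^2}\le\frac{1-\eta+2b_0}{(1-2b_0)^2}\le1-\frac\eta2 .
\]
Finally, $\|\zeta_b-\gamma\|\le2b_0$, the arc length $t$ differs from $s$ by at most $2b_0$, and $t$ differs from $t/(1+\sigma h^2)$ by at most $\sigma$. These errors sum to less than $\eta/4$.

\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}
Fix robot $i$ and candidates $p_j$ for any set of other robots. Fix a half of stage $k$ and the offset that is not held on it. There, robot $i$ is at $z+\bar p(t)$, where $z$ is the held offset and $\bar p$ does not depend on $z$. Let $Z$ be the set \eqref{eq:grid} to which $z$ belongs, with scale $H$ and first axis $e$, and put $A=\xi H^3$.

Robot $j$ \emph{blocks} $z$ if the curve $w_j=p_j-\bar p$ passes at distance less than $d$ from $z$ during the half-stage. In the first three steps, we show that at most $1/8$ of $Z$ is blocked. The fourth step assembles a candidate.

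1) Counting offsets.

Since $2\lfloor x\rfloor+1\ge\max\{1,x\}$ for $x\ge0$,
\begin{equation}\label{eq:size}
|Z|\ge\tfrac12(1+A/d)(\xi H^2/d)^{n-1}.
\end{equation}
An arc of length $\ell$ lies within $d$ of a set of at most $1+\ell/d$ points, and a ball of radius $2d$ contains at most $5^n$ offsets. The number of offsets within $d$ of the arc is therefore at most
\begin{equation}\label{eq:arc}
5^n(1+\ell/d).
\end{equation}

2) Stages in $[1,T-1]$.

Here $H=1$, and the half-stage lasts at most one time unit. If robot $j$ blocks an offset, then $\|\gamma_j(s_k)-\gamma_i(s_k)\|\le d+2\eta+2\le5$. There are at most $CQ$ such robots, and each $w_j$ has length at most $2$. By \eqref{eq:size} and \eqref{eq:arc}, the blocked fraction is at most $CQd^{n-1}$. By \eqref{eq:sparse}, this is at most $1/8$ for small $c$.

3) Stages in $[0,1]$ or $[T-1,T]$.

By time reversal, it suffices to treat $s_k\le1$. Let $t_*$ be the time at which the stage ends. Then $H\le t_*\le4H$ and $D/16\le t_*\le2$. Every candidate of robot $i$ has heading $e$ at some time in $[0,t_*]$, so $\|\dot p_i-e\|\le t_*$ on that interval. Put
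\[
r_j=\|p_j(0)-p_i(0)\|,\quad\alpha=\|\dot p_j(0)-e\|,\quad\beta=\alpha+2t_* .
\]
Then $r_j\ge D\ge2d$ and $\beta\le6$. On $[0,t_*]$, the relative speed of the two robots is at most $\min\{\beta,2\}$. If robot $j$ blocks an offset, then $r_j\le d+t_*\min\{\beta,2\}$, and so
\begin{equation}\label{eq:beta}
r_j\le4t_*,\qquad1/\beta\le2t_*/r_j .
\end{equation}

Only the part of $w_j$ in the slab $|\langle w,e\rangle|\le A+d$ can block an offset. We claim that this part lies on one arc of length at most $C(A+d)/\beta$. If $\alpha<4t_*$, then $\beta<6t_*$, and all of $w_j$ has length at most
\[
\beta t_*\le36t_*^3/\beta\le CA/\beta .
\]
If $\alpha\ge4t_*$, then, because all headings are unit vectors,
\[
\begin{aligned}
\langle\dot w_j,e\rangle&=\tfrac12\big(\|\dot{\bar p}-e\|^2-\|\dot p_j-e\|^2\big)\\
&\le\tfrac12\big(t_*^2-(\alpha-t_*)^2\big)\le-\alpha^2/4\le-\beta^2/9 .
\end{aligned}
\]
Thus $w_j$ is in the slab during a single interval of length at most $18(A+d)/\beta^2$, and its speed is at most $\beta$. This proves the claim.

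By \eqref{eq:arc} and $\beta\le6$, robot $j$ blocks at most $C(1+A/d)/\beta$ offsets. By \eqref{eq:size} and \eqref{eq:beta}, this is a fraction of at most
\[
C\,(t_*/r_j)\,(d/t_*^2)^{n-1}.
\]
For every $r>0$, at most $(3r/D)^n$ other robots have $r_j\le r$: use \eqref{eq:pack} if $r\ge D$, and note that there are none otherwise. Summing over dyadic shells and using $n\ge2$, we get
\[
\sum_{r_j\le4t_*}\frac{t_*}{r_j}\le\sum_{l\ge0}2^{l-1}\Big(\frac{12\,t_*}{2^lD}\Big)^n\le C\Big(\frac{t_*}{D}\Big)^n .
\]
The total blocked fraction is at most $Cd^{n-1}t_*^{2-n}D^{-n}\le C(d/D^2)^{n-1}$. By \eqref{eq:sparse}, this is at most $1/8$ for small $c$.

4) Joining the stages.

Call a pair in $Z_{k-1}\times Z_k$ bad if it causes a conflict during stage $k$. By the steps above, at most $1/4$ of the pairs are bad. What remains is the case of a path in the density Tur\'an problem \cite{nagy}, and we include the short argument.

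Let $R_0=Z_0$, and let $R_k$ consist of the offsets in $Z_k$ that form a pair that is not bad with some element of $R_{k-1}$. Every pair in $R_{k-1}\times(Z_k\setminus R_k)$ is bad. Hence $|R_{k-1}|\ge|Z_{k-1}|/2$ implies $|R_k|\ge|Z_k|/2$. It follows that $R_{k_*}\ne\emptyset$, and tracing back gives a candidate with no conflict in any stage. The first and last pieces last at most $D/4$ each, so the robots are at least $D/2\ge d$ apart there.

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}
Suppose that all $m$ curves have the same heading $e'$, and let $\nu\perp e'$ be a unit vector. A \emph{fan} of width $w$ along $\nu$ consists of $m-1$ rounds, each of duration $\tau/(3m)$. In round $r$, curve $u$ has heading
\[
e'\cos\phi(t)\mp\nu\sin\phi(t),
\]
with the minus sign exactly when $u\le r$. Here $\phi\ge0$ is a tent function of slope at most one that vanishes at both ends of the round and satisfies $2\int\sin\phi=w$. Let $\Delta\le\tau$ be the width obtained with slope one, so that all widths in $(0,\Delta]$ are available. During a fan, $q_u-q_v$ moves monotonically along a line, by the vector $(u-v)w\nu$.

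Take a unit vector $\nu_0\perp e$. Directions of integer vectors are dense. We can therefore choose $y\in\Z^n\setminus\{0\}$ such that $\nu_1=y/\|y\|$ satisfies $0<\langle\nu_0,\nu_1\rangle<1$ and is orthogonal to a unit vector $e'$ within angle $\tau/3$ of $e$. Let $P$ be the orthogonal projection along $\nu_1$. Since $\|y\|^2P\Z^n\subset\Z^n$, the nonzero elements of $P\Z^n$ have norm at least $\lambda=\|y\|^{-2}\le1$. Put
\[
w_0=\min\{\Delta,\lambda/(2m)\},\qquad\mu=w_0\|P\nu_0\|>0 .
\]

The curves perform a fan of width $w_0a$ along $\nu_0$, turn together to heading $e'$, perform a fan of width $\Delta$ along $\nu_1$, and go straight until time $\tau$. Inequality \eqref{eq:split} is clear for $u=v$, so let $u\ne v$. Before the second fan, $\|q_u-q_v\|\le a/2$, which gives \eqref{eq:split}. From then on,
\[
P(q_u-q_v)=(u-v)w_0a\,P\nu_0
\]
is constant, with norm between $\mu a$ and $\lambda a/2$. It is thus at distance at least $\mu a$ from $aP\Z^n$, which again gives \eqref{eq:split}. Finally,
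\[
\|q_u(\tau)-q_v(\tau)\|=|u-v|\,\|w_0a\nu_0+\Delta\nu_1\|\ge\Delta .
\]

\section{Proof of Lemma~\ref{lem:seat}}\label{app:seat}
We use the Beck--Fiala theorem \cite{beck}: finitely many vectors of $\ell_1$-norm at most $B$ can be given signs so that their signed sum has $\ell_\infty$-norm at most $2B$. By compactness, this extends to countably many vectors if each coordinate is nonzero in only finitely many of them. This covers $K=\infty$.

We look for seats of the form
\[
x_i(k)=y_i(k)+5\sum_{l=0}^{M-1}2^l\,b_{i,l}(k),
\]
with digits $b_{i,l}(k)\in\{0,1\}^n$ and $y_i(k)\in\{0,\dots,4\}^n$. The digit of level $l$ may change between steps $k$ and $k+1$ only if $k$ is an odd multiple of $2^l$. It is thus constant on \emph{blocks} of at most $2^{l+1}$ steps. At each step at most one level can change, and this level is the same for all robots. There are at most $3^n\cdot9^n$ shifts, which proves the second statement.

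We choose the $nM$ bits one after another, from level $M-1$ down to level $0$. At any point of this process, a \emph{subgroup} at step $k$ is a maximal set of robots of one group that agree at step $k$ in all bits chosen so far.

To choose a bit of level $l$, put $\omega_k=1$ for $k\in\{1,K\}$ and $\omega_k=2^{-l-1}$ otherwise. For each robot and block, form a vector with one coordinate for each step and each subgroup at that step. The entry is $\omega_k$ if the step $k$ lies in the block and the robot lies in the subgroup, and zero otherwise. These vectors have $\ell_1$-norm at most $3$. Let the Beck--Fiala signs define the bit. A subgroup of size $g$ at step $k$ then splits into two parts of size at most
\begin{equation}\label{eq:halve}
g/2+3/\omega_k .
\end{equation}

Since $3/\omega_k\le6\cdot2^l$ for all $k$, every subgroup ends with size at most
\[
1+\sum_{l\ge0}\sum_{u=0}^{n-1}\frac{6\cdot2^l}{2^{nl+u}}\le1+12\sum_{l\ge0}2^{-(n-1)l}\le25\le5^n .
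\]
Giving its members distinct vectors $y_i(k)$ proves the first statement.

For $k\in\{1,K\}$, \eqref{eq:halve} shows that subgroups have size at most $1+6=7$ after the first $nJ$ bits. Hence each cube of the grid of side $5\cdot2^{M-J}$ contains at most $7$ seats of a group. Number these seats within each cube, and classify them by this number and by the parities of the cube's $n$ indices. Two seats of one class lie in cubes that differ by at least two in some index. This proves the third statement.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Divide $[0,T]$ into $K+1\ge2$ \emph{epochs} of equal length $\ell\in[3,5]$, with $K=\infty$ if $T=\infty$. Robots travel individually in the first and last epochs and in convoys in the others. They regroup at the nominal times $k\ell$, $1\le k\le K$.

1) Moving the ends of a route.

Let $\varepsilon_1=\varepsilon/10$. Take a nominal trajectory over one epoch, and two configurations within $\varepsilon_1$ of its end configurations in both position and heading. Apply Lemma~\ref{lem:length} on its first and last unit intervals, with $f$ the cubic Hermite interpolant of the discrepancies, so that $f=f'=0$ at the inner end. These cubics satisfy \eqref{eq:f} with $h=1$.

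We obtain an \emph{adjusted route} between the two configurations, of length $\ell+2\sigma$ and margin $\eta/2$. It stays within $\eta/4$ of the nominal trajectory, under a time change that depends only on $\ell$ and $\sigma$. Below, Theorem~\ref{thm:sparse} is always applied to adjusted routes, with $\eta/8$ in place of $\eta$.

2) Choice of constants.

Partition $\R^n$ into congruent grid cubes, and the unit sphere into finitely many sets, all of diameter at most $\varepsilon_1/3$. In each product of a cube and a set of headings, choose a configuration, called a \emph{hub}. Use distinct interior points of the cube for different sets of headings, and repeat the same pattern in all cubes. The hubs then have finitely many headings and $\lambda_0$-spaced positions, for some $\lambda_0>0$. At step $k$, robot $i$ belongs to the hub of the product that contains $(\gamma_i(k\ell),\gamma_i'(k\ell))$.

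The \emph{itinerary} of a robot between steps $k$ and $k+1$ lists its two hubs and the cubes that it occupies at times $\eta/32$ apart. Nominal trajectories with the same itinerary stay within $\eta/8$ of each other during the epoch. Since $\ell\le5$, the number of itineraries that leave or enter a given hub at a given step is bounded by a constant $m_0\ge1$. Put
\[
m=27^nm_0,\qquad\tau=\min\{\varepsilon_1/3,\lambda_0/8\}.
\]
Let $\Delta$ and $\mu$ be valid in Lemma~\ref{lem:split} for all hub headings.

Consider any family of adjusted routes that start within $\tau$ of hubs, at most $m$ per hub. By \eqref{eq:pack}, its congestion is bounded by a constant $Q_1$. Choose $\delta\in(0,\Delta/2]$ so that Theorem~\ref{thm:sparse} applies with congestion $Q_1$, spacing $\Delta/2$ and safety distance $\delta$. All constants so far depend only on $n$ and $\eta$.

3) Seats and convoys.

Put $a=d/\mu$. Let $M$ be the largest integer with $5\sqrt n\,2^Ma\le\delta/3$, and $J$ the smallest integer with $2^J\ge13/D$. Then
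\begin{equation}\label{eq:MJ}
2^Ma>\delta/(30\sqrt n),\qquad2^J<26/D .
\end{equation}
For small $c$, \eqref{eq:main} and \eqref{eq:MJ} give $a\le1$, $d\le\delta/3$, $M\ge J$ and $2^{nM}\ge Q$.

At each step, group the robots by hub. Every group has at most $Q$ members. The members of a group at step $1$ started within distance $6$ of its hub, so there are at most $(13/D)^n\le2^{nJ}$ of them. The same bound holds at step $K$. Lemma~\ref{lem:seat} now gives seats $x_i(k)$. Each seat and each shift, multiplied by $a$, has norm at most $\delta/3$.

A \emph{convoy} between steps $k$ and $k+1$ is a maximal set of robots with the same itinerary and the same shift. At most $m$ convoys enter or leave a hub. The classes of Lemma~\ref{lem:seat}, which also number at most $m$ per hub, take the place of the entering convoys at step $1$ and of the leaving convoys at step $K$.

4) Motion at the hubs.

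At each step $k$, insert a time interval of length $2\tau$ on which $\varphi=k\ell$. During it, every hub runs a merger and then a splitter, with the hub's heading and translated to its position. Each entering convoy receives its own merger branch, and each leaving convoy its own splitter branch. Robot $i$ follows its two branches in seat $x_i(k)$. This is admissible, because all branches meet in the hub configuration.

Robots of one hub stay at least $\mu a=d$ apart by \eqref{eq:split}. Robots of different hubs stay at least $\lambda_0-2\tau-2\delta/3\ge d$ apart. Since $\lambda_0-2\tau\ge\Delta$, the entries of all merger branches are $\Delta$-spaced, and so are the exits of all splitter branches.

A configuration on a branch, translated by at most $\delta/3$, is within $\varepsilon_1$ of the nominal configuration of every robot of that hub, in both position and heading. This bounds the deviation at the hubs, and it shows that the adjusted routes used below exist.

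5) Motion between the hubs.

Consider a convoy with shift $y$ between steps $k$ and $k+1$. Adjust the route of one member so that it starts at the exit of the convoy's splitter branch and ends at the entry of its next merger branch translated by $ay$. Over all convoys, these routes have $\Delta/2$-spaced ends and congestion at most $Q_1$. By the choice of $\delta$, Theorem~\ref{thm:sparse} replaces them with curves that stay $\delta$ apart.

Robot $i$ follows the curve of its convoy translated by $ax_i(k)$. It thus reaches its merger branch in seat $x_i(k)+y=x_i(k+1)$, as required. Members of one convoy stay at least $a\ge d$ apart, and members of different convoys at least $\delta/3\ge d$ apart. Each robot deviates from its own nominal trajectory by at most $\eta/8+\eta/4+\eta/8+\delta/3\le\eta$.

6) The first and last epochs.

In the first epoch, adjust each robot's route so that it starts at its initial configuration and ends in its seat at the entry of its merger branch. By \eqref{eq:MJ}, the end positions within one class are spaced by
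\[
2^{M-J}a\ge D_1:=\delta D/(780\sqrt n).
\]
Those of different classes are spaced by $\Delta/2\ge D_1$. The routes start $D$-spaced and have length at most $7$, so their congestion is at most $CD^{-n}$. Since $D\le1$ and $n\ge2$,
\begin{equation}\label{eq:auto}
D^{-n}d^{n-1}\le(d/D^2)^{n-1}.
\end{equation}
Hence, for small $c$ in \eqref{eq:main}, Theorem~\ref{thm:sparse} applies with spacing $D_1$ and safety distance $d$. The deviation is at most $\eta/4+\eta/8$. The last epoch, if there is one, is treated in the same way.

These motions join into a safe plan with one common time change and the required end formations. An epoch and one hub interval together take at most $(1+\eta/8)(\ell+2\sigma)+2\tau\le(1+\eta)\ell$. The plan is therefore an $\eta$-shadow.

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
We construct a nominal plan of congestion at most $CD^{-n}$. By \eqref{eq:auto}, Theorem~\ref{thm:sparse} then applies for small $c$. Below, $C_n$ denotes constants that depend only on $n$.

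1) Routing on a lattice.

Let tokens have origins $x_i\in\Z^n$ and destinations $y_i\in\Z^n$, with at most $m$ origins and $m$ destinations per site. Let $\|x_i-y_i\|_\infty\le R$ for an integer $R\ge1$. We claim that the tokens can be routed in $C_nR$ steps, each token crossing at most one edge per step, with at most $C_nm$ tokens per site. We use the standard three-phase routing on product graphs \cite{baumslag}, applied in slabs. For $n=2$, compare \cite{demaine}.

For $n=1$, let each token move toward its destination until it arrives. A site then holds at most $3m$ tokens. For $n>1$, let a prime denote the first $n-1$ coordinates. Consider the tokens whose origins have last coordinate in $[jR,(j+1)R)$, and join $x_i'$ to $y_i'$ in a bipartite multigraph. Its degrees are at most $3Rm$. By K\"onig's theorem, a bipartite multigraph has a proper edge coloring with as many colors as its maximum degree \cite{diestel}. Number the colors within $\{0,\dots,3Rm-1\}$, and let $u_i$ be $jR$ plus the residue of the color of token $i$ modulo $R$.

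Each site occurs at most $3m$ times among the points $(x_i',u_i)$, and at most $3m$ times among the points $(y_i',u_i)$. Route
\[
x_i\to(x_i',u_i)\to(y_i',u_i)\to y_i .
\]
The first and third phases are one-dimensional, with range at most $2R$. The second is done by induction in each layer. This proves the claim.

2) Routing without the curvature constraint.

Let $0<\theta\le1/2$ and $L'=\max\{L,1\}$. Round each robot's displacement coordinatewise toward zero to $w_i\in\theta L'\Z^n$, and move the robot with velocity $w_i/L'$ for time $L'$. The vectors $w_i$ take at most $(1+2/\theta)^n$ values, and robots with equal $w_i$ remain $D$-spaced.

Next, move each robot to a nearest lattice point. Route it, with $R=\lceil\theta L'\rceil+1$, to a lattice point nearest to its target, and move it to the target. This gives 1-Lipschitz curves of common duration $T_1\le(1+C_n\theta)L+C_n$, whose congestion is at most $D^{-n}$ times a constant depending on $n$ and $\theta$.

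3) Restoring the curvature constraint.

Let $B=4\pi(n+1)$ and $C_0=(n+1)B$. Two configurations whose positions differ by $w$, with $\|w\|\le\Lambda$, are joined by a curve of curvature at most $1/2$ and length exactly $\Lambda+C_0$. To see this, make $2n+2$ turns, each of duration $2\pi$, that bring the heading to the direction of $w$ (arbitrary if $w=0$), to the $2n$ signed axis directions, and to the final heading. The turns cause a displacement of norm at most $B$. Cancel it by inserting straight segments along the axes, of total length at most $nB$. Insert a segment equal to $w$, and spend the remaining length on two equal segments in opposite directions.

Extend the curves of step 2 by constants, sample them at multiples of $\Lambda$, and join consecutive samples in this way. Use the prescribed headings at the two ends and arbitrary headings in between. The result has margin $1/2$ and duration between $3$ and $(T_1+\Lambda)(1+C_0/\Lambda)$. Each robot stays within $\Lambda+C_0$ of its latest sample, so the congestion grows by a factor depending only on $n$ and $\Lambda$.

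Apply Theorem~\ref{thm:sparse} with $\theta$ in place of $\eta$. For $\theta$ small and $\Lambda$ large, depending only on $n$ and $\eta$, the safe plan has duration at most $(1+\eta)L+C$. The same construction with $G_0=G_d$ gives the periodic orbit.

\section{Proof of Theorem~\ref{thm:obs}}\label{app:obs}
Let $R=2/(1-\eta)$. A holding disc contains circles of every radius in $[R/2,R]$ that are tangent to its configuration. By concatenating them, a robot can leave this configuration and return to it after any prescribed time of at least $\pi R$, with margin $\eta$.

Let all robots circle at their initial configurations. From time $\pi R$ on, send them along their routes one after another. Let each then circle at its target until time $\pi R$ after the last arrival. At any moment, all robots but one are within $2R$ of their initial or target positions. By \eqref{eq:pack}, the congestion is at most $CD^{-n}$.

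By \eqref{eq:auto} and Theorem~\ref{thm:sparse}, this nominal plan has a safe $\eta$-shadow, which lies in $\mathcal F$ by assumption. Applying the same theorem to one lap around each target holding disc gives the periodic orbit.

\end{document}
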